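# Scenario-wise rounding of extended formulations for stochastic lot-sizing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fractional point of the extended formulation for stochastic uncapacitated lot-sizing describes a lottery over production plans. We ask how closely one plan can match such a lottery in all scenarios at once. With a constant setup cost and Wagner–Whitin costs along every scenario, the best possible factor is 2, with or without backlogging. It becomes $2+\ln\rho$ when setup costs vary within a ratio $\rho$. Under the same cost assumptions, these factors are also the approximability thresholds of the distributionally robust problem with a given list of distributions, unless P = NP.

*Keywords:* Stochastic programming; Lot-sizing; Extended formulation; Distributional robustness; Approximation algorithm

## 1. Introduction

The lot-sizing problem trades setup costs against inventory costs over a finite horizon. Its deterministic uncapacitated version can be solved by dynamic programming [23], and its convex hull is known [6]. For the scenario-tree version [12], Guan and Miller [13] gave polynomial time algorithms. Zhao and Guan [24] turned the dynamic program into extended formulations with integral extreme points, with and without backlogging.

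We follow the notation of [24]. The scenario tree has node set $\mathcal V$, root 1 and $T$ periods. Node $i$ has parent $i^-$, children $\mathcal C(i)$ and descendants $\mathcal V(i)$, and $\mathcal P(i)$ is the path from the root to $i$. The leaves, all in period $T$, form the set $\mathcal L$ of scenarios. At node $i$, the demand is $d_i$, the setup cost is $\beta_i$, and the unit production, holding and backlogging costs are $\alpha_i$, $h_i$ and $b_i$. These data are nonnegative rationals. Unlike in [24], they do not include probabilities. The total demand on $\mathcal P(i)$ is $d_{1i}$, and a dummy parent 0 of the root has $d_{10}=0$.

A *plan* chooses $x_i\ge 0$ and $y_i\in\{0,1\}$ at each node, with $x_i=0$ whenever $y_i=0$. Its cumulative production, inventory and backlog are

$$X_i=\sum_{j\in\mathcal P(i)}x_j,\qquad s_i=(X_i-d_{1i})^+,\qquad r_i=(d_{1i}-X_i)^+.$$

The stochastic uncapacitated lot-sizing problem (SULS) requires $r_i=0$ at all nodes. The version with backlogging (SULSB) requires it at the leaves only. The cost of a plan in scenario $\omega\in\mathcal L$ is

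$$c_\omega=\sum_{i\in\mathcal P(\omega)}(\alpha_ix_i+\beta_iy_i+h_is_i+b_ir_i).\tag{1}$$

We speak of *Wagner–Whitin costs* if, for all $i\in\mathcal V$ and $l\in\mathcal C(i)$,

$$\alpha_l\le\alpha_i+h_i\quad\text{and, for SULSB,}\quad \alpha_i\le\alpha_l+b_i.\tag{2}$$

This holds, for example, when the unit production cost is constant.

By the integrality result of [24], a fractional point of the extended formulation is a lottery over plans. For any one distribution on the scenarios, some plan in the lottery is at least as cheap as the lottery itself. That plan may nevertheless be much more expensive in particular scenarios, which matters if the planner is risk averse or unsure of the distribution. We therefore ask: *can every fractional point be replaced by one plan whose cost is within a constant factor of it in every scenario?*

The benefit of randomization under risk and ambiguity is studied in [9,10,20]. For general min–max and min–max regret problems, the standard guarantee equals the number of objectives [2], and [20] shows that this matches the integrality gap for regret. Rounding results for two-stage covering and facility location problems under risk or ambiguity appear in [8,19]. For inventory models with setup costs, [1,16] treat risk and ambiguity by dynamic programming, and the balancing policies of [17,18] are 3-approximations in expectation under one distribution. We know of no earlier scenario-wise guarantee for multistage lot-sizing that is independent of the size of the tree.

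In this paper, we determine the best factor under Wagner–Whitin costs. If the setup costs belong to a set $\Gamma=\{\gamma_1<\dots<\gamma_p\}$ of positive rationals, the best factor valid for all trees is

$$\kappa(\Gamma)=2+\sum_{t=2}^{p}\Big(1-\frac{\gamma_{t-1}}{\gamma_t}\Big),\tag{3}$$

for both SULS and SULSB. Section 2 gives a polynomial time rounding procedure that attains (3), and Section 3 shows that it is tight. Section 4 shows that (3) is also the best approximation ratio for the distributionally robust problem, unless P = NP. Section 5 treats special cases and shows that no constant factor exists without (2), even for a constant setup cost.

## 2. Rounding the extended formulation

We first state the extended formulation and the meaning of its fractional points. Then we describe the rounding procedure and bound its cost. SULS and SULSB are treated together.

*Extended formulation:* Let $\mathcal J_0=\{0\}$. For $i\in\mathcal V$, let $\mathcal J_i=\mathcal V\cup\{0\}$ if backlog is allowed at $i$. Otherwise, let $\mathcal J_i=\{j\in\mathcal V\cup\{0\}:d_{1j}\ge d_{1i}\}$. There are three groups of variables:

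- $w_{ijk}$, for $j\in\mathcal J_{i^-}$ and $k\in\mathcal J_i$ with $d_{1k}>d_{1j}$, indicates that node $i$ raises cumulative production from $d_{1j}$ to $d_{1k}$;
- $u_{ij}$, for $j\in\mathcal J_{i^-}\cap\mathcal J_i$, indicates that node $i$ leaves it at $d_{1j}$;
- $\mu_{ik}$, for $k\in\mathcal J_i$, indicates that the resulting level is $d_{1k}$.

With undefined variables read as zero, the formulation, denoted EF, is

$$u_{ij}+\sum_k w_{ijk}=\mu_{i^-j},\quad\forall i\in\mathcal V,\ j\in\mathcal J_{i^-},\tag{4}$$

$$u_{ik}+\sum_j w_{ijk}=\mu_{ik},\quad\forall i\in\mathcal V,\ k\in\mathcal J_i,\tag{5}$$

$$\mu_{00}=1,\qquad w,u\ge0.$$

For SULS with $d_1>0$, the formulation SULS-D of [24] is obtained by eliminating $\mu$ and keeping $w_{ijk}$ only for $k\in\mathcal V(i)$. Our rounding therefore applies to its points as well. A point of EF defines

$$\bar x_i=\sum_{j,k}(d_{1k}-d_{1j})w_{ijk},\qquad \bar y_i=\sum_{j,k}w_{ijk},$$

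$$\bar s_i=\sum_k(d_{1k}-d_{1i})^+\mu_{ik},\qquad \bar r_i=\sum_k(d_{1i}-d_{1k})^+\mu_{ik}.$$

Substituting these values in (1) gives its scenario costs $\bar c_\omega$. Part (a) of the first lemma is the integrality property of [24] in constructive form. Part (b) shows that restricting production to the levels $d_{1k}$ loses nothing in any scenario, provided lotteries are allowed.

**Lemma 1.** *(a) Given a point of EF, one can find in polynomial time a random plan with polynomially many outcomes whose variables $(\tilde x,\tilde y,\tilde s,\tilde r)$ have expectation $(\bar x,\bar y,\bar s,\bar r)$.*

*(b) For every plan, there is a point of EF with $\bar c_\omega\le c_\omega$ for all $\omega\in\mathcal L$.*

**Proof.** (a) Go down the tree, starting with index 0 at node 0. If an index $j$ with $\mu_{i^-j}>0$ was chosen at $i^-$, then by (4) either $u_{ij}$ or some $w_{ijk}$ is positive. Select one such variable, and accordingly choose index $j$ or $k$ at $i$. The corresponding $\mu$-variable is positive by (5). This yields a binary point of EF, which is a plan, supported within the given point.

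Subtract the largest multiple of this binary point that keeps all variables nonnegative, and repeat while $\mu_{00}>0$. Each step preserves (4)–(5) and makes another variable zero. These equations imply $\sum_k\mu_{ik}=\mu_{00}$, so nothing remains at the end. The multipliers sum to one and are the required probabilities. Any common denominator of the input is also one for them.

(b) Let $\theta$ be uniform on $[0,1)$ and let $D=\max_jd_{1j}$. Put $\Phi_\theta(X)=D$ for $X\ge D$. If $X\in[a,a')$, where $a<a'$ are consecutive values among the $d_{1j}$, $j\in\mathcal V\cup\{0\}$, put $\Phi_\theta(X)=a'$ when $\theta<(X-a)/(a'-a)$, and $\Phi_\theta(X)=a$ otherwise.

The map $\Phi_\theta$ is nondecreasing and fixes every $d_{1j}$. Hence the levels $\Phi_\theta(X_i)$ define a binary point of EF that produces only where the given plan does. Since $\mathbb E\,\Phi_\theta(X)=\min\{X,D\}$, its expected production at $i$ is at most $x_i$. Inventory and backlog are affine in $X_i$ on each $[a,a']$, and truncation at $D$ increases neither. Thus the average of these binary points has the required property. □

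*Tail means:* For convex costs and linear movement costs, a randomized policy can be replaced by its mean, as in [5]. This fails here, because the mean plan pays a full setup wherever $\bar y_i>0$. We use instead the mean of an upper tail, known as conditional value-at-risk [22]. For $\lambda\in(0,1]$ and a random variable $Z$ on a finite probability space, define

$$U(Z)=\max\{\mathbb E[\varphi Z]:\ 0\le\varphi\le1/\lambda,\ \mathbb E\varphi=1\}.\tag{6}$$

This is the average of the highest $\lambda$-fraction of the outcomes, and it is computed by sorting.

**Lemma 2.** *(a) If $\Delta\ge0$, then $0\le U(Z+\Delta)-U(Z)\le\mathbb E\Delta/\lambda$.*

*(b) If $Z\le Y$ and $\Pr(Z=Y)\ge\lambda$, then for every real $d$,*

$$(U(Z)-d)^+\le\frac{\mathbb E(Y-d)^+}{\lambda},\qquad (d-U(Z))^+\le\frac{\mathbb E(d-Y)^+}{\lambda}.$$

**Proof.** Every $\varphi$ in (6) satisfies $0\le\mathbb E[\varphi\Delta]\le\mathbb E\Delta/\lambda$ and $\mathbb E[\varphi(Z-d)]\le\mathbb E(Y-d)^+/\lambda$. This gives (a) and the first inequality of (b). For the second, let $\varphi$ be the indicator of $\{Z=Y\}$ divided by its probability. It is feasible in (6), so $d-U(Z)\le\mathbb E[\varphi(d-Y)]\le\mathbb E(d-Y)^+/\lambda$. □

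Part (b) says that one production level can control both inventory and backlog, even if it ignores some production in a fraction $1-\lambda$ of the outcomes.

*Rounding procedure:* For $\mathcal S\subseteq\mathcal V$, we measure the growth of setup costs by

$$\Lambda(\mathcal S)=\max\Big\{1+\sum_{t=2}^{n}\Big(1-\frac{\beta_{i_{t-1}}}{\beta_{i_t}}\Big)\Big\}.\tag{7}$$

The maximum is over all sequences $i_1,\dots,i_n$ in $\mathcal S$, each node an ancestor of the next, with $0<\beta_{i_1}<\dots<\beta_{i_n}$. We put $\Lambda(\mathcal S)=0$ if $\mathcal S$ has no positive setup cost. Computing $\Lambda(\mathcal S)$ is a longest path problem in an acyclic graph.

To cover general production costs, the procedure takes a partition of $\mathcal V$ into classes $\mathcal V_1,\dots,\mathcal V_m$ and a rational $\sigma\ge1$. For Wagner–Whitin costs, one class and $\sigma=1$ will suffice. Set

$$\kappa=\sigma+\sum_{g=1}^m\Lambda(\mathcal V_g),\qquad\lambda=\sigma/\kappa.\tag{8}$$

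Take the random plan of Lemma 1(a). We go down the tree and maintain a set $W_i\subseteq\mathcal P(i)$ of waiting nodes, starting with $W_0=\emptyset$, $Z_0=0$ and $\hat X_0=0$. At a node $i\in\mathcal V_g$, we do the following.

1. Form the batch $S_i=(W_{i^-}\cap\mathcal V_g)\cup\{i\}$.
2. If $\beta_i\le\kappa\sum_{j\in S_i}\beta_j\bar y_j$, set $\hat y_i=1$ and $W_i=W_{i^-}\setminus\mathcal V_g$. Otherwise, set $\hat y_i=0$ and $W_i=W_{i^-}\cup\{i\}$.
3. Set $Z_i=\sum_{j\in\mathcal P(i)\setminus W_i}\tilde x_j$, $\hat X_i=U(Z_i)$ and $\hat x_i=\hat X_i-\hat X_{i^-}$.

Step 2 is a cost-balancing rule in the spirit of [17]: a setup is made once the waiting fractional setups can pay for it. The next lemma limits how much can be waiting.

**Lemma 3.** *For every node $i$, we have $\sum_{j\in W_i}\bar y_j\le1-\lambda$.*

**Proof.** By (8), it suffices to bound the sum over each nonempty set $W_i\cap\mathcal V_g$ by $\Lambda(\mathcal V_g)/\kappa$. List this set in time order as $j_1,\dots,j_n$. Put $B_0=0$ and

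$$B_t=\sum_{a\le t}\beta_{j_a}\bar y_{j_a},\qquad e_t=\min_{a\ge t}\beta_{j_a}.$$

Node $j_t$ failed the test in Step 2 with the batch $\{j_1,\dots,j_t\}$, so $\beta_{j_t}>\kappa B_t$. Since $B_t$ is nondecreasing, $e_t>\kappa B_t\ge0$. The sequence $e_t$ is also nondecreasing. Summation by parts gives

$$\sum_{t=1}^n\bar y_{j_t}\le\sum_{t=1}^n\frac{B_t-B_{t-1}}{e_t}=\frac{B_n}{e_n}+\sum_{t<n}B_t\Big(\frac1{e_t}-\frac1{e_{t+1}}\Big)\le\frac1\kappa\Big[1+\sum_{t<n}\Big(1-\frac{e_t}{e_{t+1}}\Big)\Big].$$

If $t=n$ or $e_t<e_{t+1}$, then $\beta_{j_t}=e_t$. These nodes form a sequence allowed in (7), and its value is the expression in brackets. □

**Theorem 1.** *For SULS or SULSB, the procedure turns any point of EF, in polynomial time, into a plan with*

$$\hat c_\omega\le\kappa\,\bar c_\omega,\quad\forall\omega\in\mathcal L,$$

*in each of the following cases.*

*(a) The costs are Wagner–Whitin, one class is used with $\sigma=1$, and $\kappa=1+\Lambda(\mathcal V)$.*

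*(b) We have $\alpha_i\le\sigma\alpha_j$ whenever $j$ is an ancestor of $i$ in the same class, and $\kappa$ is given by (8).*

**Proof.** We first verify that the output is a plan. If $\hat y_i=0$, then $Z_i=Z_{i^-}$ and $\hat x_i=0$. If $\hat y_i=1$, then $Z_i=Z_{i^-}+\sum_{j\in S_i}\tilde x_j$, and Lemma 2(a) gives

$$0\le\hat x_i\le\frac1\lambda\sum_{j\in S_i}\bar x_j.\tag{9}$$

Let $\tilde X_i$ be the cumulative production of the random plan. Then $Z_i\le\tilde X_i$, with equality unless the random plan produces at a node of $W_i$. By Lemma 3 and the union bound, equality has probability at least $\lambda$. Lemma 2(b) with $d=d_{1i}$, together with $1/\lambda\le\kappa$, yields

$$\hat s_i\le\kappa\bar s_i,\qquad\hat r_i\le\kappa\bar r_i.\tag{10}$$

In particular, $\hat r_i=0$ wherever backlog is prohibited.

Now fix $\omega$. The batches $S_i$ of the nodes $i\in\mathcal P(\omega)$ with $\hat y_i=1$ are disjoint subsets of $\mathcal P(\omega)$. Step 2 therefore gives

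$$\sum_{i\in\mathcal P(\omega)}\beta_i\hat y_i\le\kappa\sum_{i\in\mathcal P(\omega)}\beta_i\bar y_i.\tag{11}$$

No assumption on the production costs has been used so far.

In case (a), number the nodes of $\mathcal P(\omega)$ as $1,\dots,T$, and put $\alpha_{T+1}=s_0=r_0=0$. Substituting $x_t=d_t+(s_t-r_t)-(s_{t-1}-r_{t-1})$ in (1) gives, for every plan,

$$c_\omega=\sum_{t=1}^T\big[\alpha_td_t+\beta_ty_t+(h_t+\alpha_t-\alpha_{t+1})s_t+(b_t-\alpha_t+\alpha_{t+1})r_t\big].$$

Taking expectations gives the same identity for $\bar c_\omega$. By (2), all coefficients are nonnegative, except possibly those of backlog variables that are required to be zero. The claim follows from (10) and (11).

In case (b), inequality (9) gives $\alpha_i\hat x_i\le(\sigma/\lambda)\sum_{j\in S_i}\alpha_j\bar x_j$ whenever $\hat y_i=1$. We sum this over the disjoint batches, use $\sigma/\lambda=\kappa$, and bound the remaining costs by (10) and (11). □

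Call an instance a *$\Gamma$-instance* if it has Wagner–Whitin costs and all its setup costs lie in $\Gamma$. For $a<a'$, we have $1-\gamma_a/\gamma_{a'}\le\sum_{a<t\le a'}(1-\gamma_{t-1}/\gamma_t)$. Hence $1+\Lambda(\mathcal V)\le\kappa(\Gamma)$, and Theorem 1(a) gives the factor (3) on all $\Gamma$-instances.

## 3. Tightness of the rounding factor

We now show that (3) cannot be reduced for any $\Gamma$. Call a $\Gamma$-instance *simple* if $\alpha_i=0$, $h_i=h$ and $b_i=b$ at all nodes. In the following construction, a plan with a large stock may face a long stretch without demand, while a plan with a smaller stock may be forced into another setup.

**Theorem 2.** *For every $\Gamma$ and $\varepsilon>0$, there are a simple $\Gamma$-instance, plans $\pi_0,\dots,\pi_p$ without backlog, probabilities $\nu_0,\dots,\nu_p$, and positive rationals $F,G$ with $G/F>\kappa(\Gamma)-\varepsilon$, such that:*

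*(a) $\sum_t\nu_tc_\omega(\pi_t)\le F$ for every scenario $\omega$;*

*(b) every plan for SULS or SULSB costs at least $G$ in some scenario, even if it receives an arbitrary nonnegative initial stock for free.*

**Proof.** Write $\kappa=\kappa(\Gamma)$ and $\gamma_0=0$. Choose rationals $K>0$ and $\eta\in(0,1/2)$, and put

$$R=\lceil K/\gamma_1\rceil,\qquad \ell_n=1-\eta^n,\qquad h=\frac{\gamma_p}{pR+1},\qquad b=\frac K{\eta^R},$$

$$F=K/\kappa+4\gamma_p,\qquad G=(1-2\eta)K.$$

For large $K$ and small $\eta$, we have $G/F>\kappa-\varepsilon$.

We first build the tree from core nodes and tails. For a sequence $v=(t_1,\dots,t_n)$ with entries in $\{1,\dots,p\}$, let $\tau(v)=\sum_a\gamma_{t_a}$. The root is the empty sequence. It is a core node with zero demand and setup cost $\gamma_1$. The other core nodes are the sequences $v=(t_1,\dots,t_n)$ with $\tau(t_1,\dots,t_{n-1})<K$. For such a node:

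- the parent is $(t_1,\dots,t_{n-1},t_n-1)$ if $t_n>1$, and $(t_1,\dots,t_{n-1})$ if $t_n=1$;
- the setup cost is $\gamma_{t_n}$;
- the cumulative demand is $\ell_n$ if $t_n=p$, and equals that of the parent otherwise.

Every core node satisfies $n\le R$ and $\tau(v)<K+\gamma_p$. A path from the root contains at most $pR+1$ core nodes.

Below each core node $v$ of length $n\ge0$, attach a path, called its tail. The tail starts with

$$N_v=\big\lceil (K-\tau(v))^+/(h\eta^n)\big\rceil$$

nodes of cumulative demand $\ell_n$. It ends with one or more nodes of cumulative demand 1, so that all leaves lie in the same period. Tail nodes have setup cost $\gamma_1$. All demands are nonnegative, and there is one scenario for each core node.

To prove (a), let $\pi_0$ produce one unit at the root and nothing else. For $t\ge1$, let $\pi_t$ raise cumulative production to $\ell_n$ at each core node of length $n$ with last entry $t$. In the tails, $\pi_t$ produces only what is needed to avoid backlog. None of these plans has backlog. Put

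$$\nu_0=\frac1\kappa,\qquad\nu_t=\frac{\gamma_t-\gamma_{t-1}}{\kappa\gamma_t}\quad(t=1,\dots,p).$$

These numbers sum to one by (3).

Consider the scenario of $v=(t_1,\dots,t_n)$. The core setups of $\pi_1,\dots,\pi_p$ contribute

$$\sum_{a=1}^n\sum_{t=1}^{t_a}\nu_t\gamma_t=\tau(v)/\kappa$$

to the expected cost. Each of these plans also pays at most $\gamma_p$ for holding in the core, makes at most two setups in the tail, and holds no stock in the tail. Plan $\pi_0$ pays one setup, at most $\gamma_p$ for holding in the core, and $N_vh\eta^n\le(K-\tau(v))^++\gamma_p$ in the tail. The expected cost is therefore at most

$$\frac{\tau(v)+(K-\tau(v))^+}{\kappa}+3\gamma_p\le F.$$

To prove (b), fix a plan and include its initial stock in $X$. Starting at the root, we move through core nodes $v$ such that the setup costs paid on $\mathcal P(v)$ total at least $\tau(v)$. Let $n$ be the length of the current node. If $\tau(v)\ge K$, we are done. Otherwise $n+1\le R$, the core nodes $(v,1),\dots,(v,p)$ form a path below $v$, and one of three cases applies.

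1. $X_v\ge1-2\eta^{n+1}$. The plan holds at least $(1-2\eta)\eta^n$ units at each of the first $N_v$ nodes of the tail of $v$. This scenario costs at least $\tau(v)+(1-2\eta)(K-\tau(v))\ge G$.
2. $X_v<1-2\eta^{n+1}$, and the plan has no setup at $(v,1),\dots,(v,p)$. Its backlog at $(v,p)$ exceeds $\eta^{n+1}\ge\eta^R$. This is infeasible for SULS and costs at least $K$ for SULSB.
3. $X_v<1-2\eta^{n+1}$, and the plan has a setup at some $(v,t)$. We move to that node, where at least $\tau(v)+\gamma_t=\tau(v,t)$ has been paid.

The third case can occur at most $R$ times, so we reach a scenario of cost at least $G$. □

By Lemma 1(b) and convexity, EF has a point with $\bar c_\omega\le F$ for all $\omega$ in this instance. Thus no factor below $\kappa(\Gamma)$ is valid for all $\Gamma$-instances, even if only the largest scenario costs are compared.

## 4. Distributionally robust SULS

In the distributionally robust problem, the input includes a finite list $\mathcal Q$ of rational probability distributions on $\mathcal L$. We seek a plan that minimizes

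$$\max_{q\in\mathcal Q}\ \sum_{\omega\in\mathcal L}q_\omega c_\omega.\tag{12}$$

No independence between periods is assumed. We first derive an approximation algorithm and then prove a matching hardness result.

**Corollary 1.** *Under the assumptions of Theorem 1, problem (12) has a polynomial time $\kappa$-approximation for SULS and SULSB. In particular, it has a $\kappa(\Gamma)$-approximation on $\Gamma$-instances.*

**Proof.** Minimizing $\max_{q\in\mathcal Q}\sum_\omega q_\omega\bar c_\omega$ over EF is a linear program of polynomial size. By Lemma 1(b), its value is at most the optimum of (12). Apply Theorem 1 to an optimal point. □

The same proof works for any monotone, positively homogeneous function of the scenario costs that can be minimized over EF in polynomial time. Examples are the conditional value-at-risk of the total cost and its convex combinations with the mean.

*Hardness of approximation:* We reduce from Label Cover. An instance consists of a bipartite graph with sides $\mathcal A$ and $\mathcal B$ and no isolated vertices, label sets $\Sigma$ and $\Sigma'$, and a map $f_{av}:\Sigma\to\Sigma'$ for each edge $av$. Labels $j_a\in\Sigma$ and $k_v\in\Sigma'$ satisfy the edge if $f_{av}(j_a)=k_v$. We write $N(\cdot)$ for neighborhoods.

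We use the following consequence of the PCP and parallel repetition theorems [3,21]; see [11] for bounded degrees. For every $\delta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which every labeling satisfies less than a fraction $\delta$ of them. This holds with $|\Sigma|$, $|\Sigma'|$ and all degrees bounded by a constant depending only on $\delta$.

Label Cover was applied to min–max selection in [15]. Our encoding of labels is the usual long code (see [14]), which also underlies the related thresholds for promise satisfiability in [4,7]. Here each position of the code holds a copy of the instance of Theorem 2.

**Theorem 3.** *For every fixed $\Gamma$ and $\varepsilon\in(0,1)$, it is NP-hard to approximate (12) within $\kappa(\Gamma)-\varepsilon$. This holds for both SULS and SULSB, even on simple $\Gamma$-instances.*

**Proof.** Fix the instance of Theorem 2, and let $\Omega$ be its set of scenarios. Choose a rational $F'>F$ with $G/F'>\kappa(\Gamma)-\varepsilon$. Put

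$$C=\max_{\omega,t}c_\omega(\pi_t),\qquad\delta=\frac{(F'-F)^2}{|\Omega|\,C^2}.$$

These constants depend only on $\Gamma$ and $\varepsilon$. Take a Label Cover instance for this $\delta$.

For each $v\in\mathcal B$ and each function $z:\Sigma'\to\{0,\dots,p\}$, make a copy $(v,z)$ of the fixed instance. Join all copies below a new root with zero demand and the same costs as their roots. This is a simple $\Gamma$-instance whose scenarios are the triples $(v,z,\omega)$.

For $a\in\mathcal A$, let $Q_a$ be the polytope of distributions $q$ that are supported on triples with $v\in N(a)$ and satisfy

$$\sum_{v,z,\omega}q_{vz\omega}\;c_\omega\big(\pi_{z(f_{av}(j))}\big)\le F',\quad\forall j\in\Sigma.\tag{13}$$

To see that $Q_a$ is nonempty, fix $v$ and $\omega$, draw the values of $z$ independently from $\nu$, and apply Theorem 2(a). Let $\mathcal Q$ list the vertices of all the $Q_a$. Each $Q_a$ has a description of constant size, so the construction takes polynomial time.

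Suppose first that labels $j_a,k_v$ satisfy all edges. Do nothing at the new root, and use the plan $\pi_{z(k_v)}$ in copy $(v,z)$. The expected cost under $q\in Q_a$ is the left side of (13) for $j=j_a$. Hence the optimum of (12) is at most $F'$.

Conversely, suppose that some plan has objective value below $G$. By convexity, its expected cost is below $G$ under every distribution in every $Q_a$. Production at the new root only gives the copies an initial stock. By Theorem 2(b), each copy $(v,z)$ therefore has a scenario $\omega(v,z)$ in which the plan costs at least $G$. Define

$$M_v(z,k)=c_{\omega(v,z)}(\pi_{z(k)}),\qquad k\in\Sigma'.$$

Fix $a\in\mathcal A$. Consider the matrix with rows $(v,z)$ for $v\in N(a)$, columns $j\in\Sigma$, and entries $M_v(z,f_{av}(j))$. A distribution on the rows is also a distribution on the scenarios $(v,z,\omega(v,z))$. The plan has expected cost at least $G$ under it, so it is not in $Q_a$ and violates (13) for some column. By the minimax theorem, there is a distribution $\psi_a$ on $\Sigma$ such that

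$$\sum_{j\in\Sigma}\psi_a(j)\,M_v(z,f_{av}(j))>F',\quad\forall v\in N(a),\ \forall z.\tag{14}$$

For $v\in\mathcal B$, let $\psi_v$ be the distribution of $f_{av}(j)$ when $a$ is uniform in $N(v)$ and $j$ is drawn from $\psi_a$. For $\omega\in\Omega$, put

$$Y_\omega(z)=\sum_{k\in\Sigma'}\psi_v(k)\,c_\omega(\pi_{z(k)}).$$

Averaging (14) over $a\in N(v)$ shows that $Y_{\omega(v,z)}(z)>F'$ for every $z$.

Now draw the values $z(k)$ independently from $\nu$. For each fixed $\omega$, the mean of $Y_\omega$ is at most $F$ by Theorem 2(a). Its variance is at most $C^2\sum_k\psi_v(k)^2\le C^2\max_k\psi_v(k)$. The union bound and Chebyshev's inequality give

$$1\le\sum_{\omega\in\Omega}\Pr(Y_\omega>F')\le\frac{|\Omega|\,C^2}{(F'-F)^2}\,\max_k\psi_v(k).$$

Thus some label $k_v$ has $\psi_v(k_v)\ge\delta$.

Give each $v$ this label, and draw the label of each $a$ from $\psi_a$. Among the edges at $v$, the expected satisfied fraction is $\psi_v(k_v)\ge\delta$. Hence some labeling satisfies at least a fraction $\delta$ of all edges.

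It is therefore NP-hard to distinguish an optimum of at most $F'$ from an optimum of at least $G$. Since $G/F'>\kappa(\Gamma)-\varepsilon$, the theorem follows. □

## 5. Special cases

In this section, we evaluate the results for several cost structures. All statements hold for both SULS and SULSB.

*Constant setup cost:* Assume Wagner–Whitin costs and $\beta_i=\beta>0$. Then $\kappa=2$ and $\lambda=1/2$. At a setup node $i$, the set $W_i$ is empty, so the distribution of $Z_i$ is given by the variables $\mu_{ik}$. No decomposition into plans is needed, and the procedure has a direct physical meaning:

> Set up as soon as the fractional setups since the last setup add up to $1/2$. Then produce up to the mean of the upper half of the fractional distribution of cumulative production.

The factor 2 is tight in the sense of both Theorems 2 and 3, even when all costs are stationary and only demand is uncertain. It remains valid when setup costs are nonincreasing along each scenario, since then $\Lambda(\mathcal V)\le1$.

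*Setup costs within a bounded ratio:* Assume Wagner–Whitin costs and $\beta_i\in[\beta,\rho\beta]$ with $\beta>0$. The inequality $1-x\le\ln(1/x)$ gives $1+\Lambda(\mathcal V)\le2+\ln\rho$. Conversely, the sum in (3) tends to $\int_1^\rho dx/x$ as $\Gamma$ runs through finer rational grids in $[1,\rho]$. The best rounding factor for this class is therefore exactly $2+\ln\rho$, and every smaller approximation ratio for (12) is NP-hard to achieve.

*General costs:* If the pair $(\alpha_i,\beta_i)$ takes at most $m$ values, Theorem 1(b) with one class per value and $\sigma=1$ gives the factor $m+1$. Condition (2) is not needed. For arbitrary nonnegative costs, one class per period gives the factor $T+1$. Our last result shows that, without (2), a constant setup cost does not suffice for a constant factor.

**Proposition 1.** *For every integer $N\ge2$, there is an instance with $T=1+N(N+1)/2$, unit setup costs and zero holding costs in which some point of EF admits no scenario-wise rounding factor below $N/2$.*

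**Proof.** Take a complete binary tree with $T$ periods. Assign distinct integers $e(i)$ to the nodes so that each node has a larger number than all nodes of its left subtree and a smaller number than all nodes of its right subtree. Put $\alpha_i=N^{-e(i)}$. Only the leaves have demand, namely $d_\omega=N/\alpha_\omega$, so backlog cannot occur.

For $t=1,\dots,T-1$, let plan $t$ produce $1/\alpha_i$ units at each node $i$ of period $t$, and any missing amount at the leaves. If the path to $\omega$ turns left at its node $i$ of period $t$, then $d_\omega=N^{e(\omega)+1}\le1/\alpha_i$, and plan $t$ costs 2. Otherwise, it costs at most $2+(N+1)$. Apply Lemma 1(b) to these plans and average. The resulting point of EF satisfies, in each scenario with $k$ right turns,

$$\bar c_\omega\le2+\frac{k(N+1)}{T-1}=\frac{2(N+k)}{N}.$$

Given any plan, walk down from the root and turn right exactly at its setup nodes. Suppose this reaches $\omega$ after $k$ right turns. The plan pays at least $k$ for setups. Every unit produced on this path costs at least $\alpha_\omega$, so production costs at least $N$. Hence $c_\omega\ge N+k\ge(N/2)\,\bar c_\omega$. □

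For a constant setup cost and arbitrary production costs, the best factor thus lies between $\Omega(\sqrt T)$ and $T+1$. We have not determined its exact order.
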